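# Modal Strong Structural Controllability with Few Inputs: A Structure Theorem for Diffusive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which diffusive networks can be stabilized from a bounded number of nodes when only the graph and a bound $k$ on the number of unstable subsystems are known. The networks are undirected and have unknown positive weights. Their nodes are unknown single-input single-output systems of any order that satisfy a phase condition, as first-order and damped second-order systems do. The control nodes are fixed in advance, while the feedback may depend on the network. We first give a necessary and sufficient condition on the control nodes in terms of rooted graph minors. We then prove that, for each $k\ge2$, a class of graphs needs only boundedly many control nodes if and only if it excludes a shallow vortex grid as a minor and admits only boundedly many disjoint supports of possible unstable modes. For such classes with bounded degree, the number of control nodes is at most a constant times $k$ times the number of disjoint supports. On a square lattice, any $2k-1$ nodes of one side suffice, and no graph of sufficiently large treewidth can do with fewer.

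## I. Introduction

Strong structural controllability guarantees control of a network for all values of its unknown weights. The guarantee is expensive: an $n\times n$ lattice needs $n$ inputs. Moreover, if only a zero/nonzero/arbitrary pattern is known, asking merely for stabilizability saves nothing [4].

Mousavi, Kouvelas, and Johansson [1] proposed a remedy. One asks only for control of the eigenvalues in a set $\Delta$, and one uses what is known about the spectra of the subsystems. For instance, marking the subsystems known to be stable can reduce the number of inputs. This raises the question of how much spectral information can save, and in particular whether it can make the number of inputs independent of the network size.

We answer this question for diffusive networks in which at most $k$ subsystems are unstable, at unknown locations. Examples are a thermal network with at most $k$ runaway cells and an elastic network with at most $k$ supports that have lost their stiffness. The answer is governed by the topology of the graph. A planar square lattice needs at most $2k-1$ inputs however large it is, whereas a lattice with two layers needs unboundedly many already for $k=2$.

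### A. Literature Review

Strong structural controllability originates in [2] and is characterized by zero forcing in [3], [4]. Variants of zero forcing exploit the signs of the weights [5], [6], or bound the nullity of a matrix with a given number of negative eigenvalues [7]. The obstructions to zero forcing are called forts; see [8] for their packing and covering numbers. We use signed forts with a bounded number of nodal domains.

The link between nodal domains and the position of an eigenvalue is the discrete Courant theorem [9]. Combining nodal domains with planarity or Euler's formula is a classical way to bound eigenvalue multiplicities [10]–[13]. A multiplicity bound, however, does not provide one placement of inputs that works for all weights.

Our upper bound uses the vortex-free decomposition of Thilikos and Wiederrecht [14]. Rooted $K_{2,t}$ minors in plane graphs were studied in [15], and Aprile et al. [16] observed that shallow vortex grids contain such minors. Our routing argument adapts that of Marx, Seymour, and Wollan [17]. The packing–covering induction follows the approach of Robertson and Seymour [18].

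### B. Main Contributions

Let $\tau_k(G)$ be the least number of control nodes that make every network of Section II-B on $G$ with at most $k$ unstable subsystems stabilizable.

1. We characterize the valid sets of control nodes by rooted minors. The same sets are valid if $k$ bounds the number of unstable eigenvalues of the whole network (Theorem 1).
2. Our main result is that, for $k\ge2$, exactly two things can make $\tau_k$ unbounded on a class of graphs: many possible unstable modes with disjoint supports, and large shallow vortex grid minors (Theorem 4). No closure property of the class is assumed.
3. For graphs of bounded degree that exclude a fixed shallow vortex grid, we obtain a bound that is linear in $k$ and in the number of disjoint supports (Theorem 5).
4. We show that $\tau_k\ge2k-1$ whenever the treewidth is sufficiently large in terms of $k$, with equality on large square lattices (Theorems 2 and 3).

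### C. Outline

Section II gives the definitions and formulates the problems. Section III introduces forts and frames. Section IV contains the results and their proofs, and Section V concludes.

## II. Preliminaries

Throughout, $\Delta=\{\lambda\in\mathbb C\mid\Re\lambda\ge0\}$ and $k\ge1$.

### A. Definitions

*Graphs:* Graphs $G=(V,E)$ are finite, simple, and undirected. For $U\subseteq V$, $N(U)$ is the set of vertices outside $U$ with a neighbor in $U$, and $N[U]=U\cup N(U)$. A set is connected if it induces a connected subgraph. The $n\times n$ square lattice is denoted by $\Lambda_n$.

*Separations:* A separation is a pair $(P,Q)$ with $P\cup Q=V$ and no edge between its *sides* $P\setminus Q$ and $Q\setminus P$. Its separator is $P\cap Q$, and its order is $|P\cap Q|$.

*Minors:* A model of $H$ in $G$ consists of disjoint connected *branch sets*, one for each vertex of $H$, and, for each edge of $H$, a *representing edge* between the corresponding branch sets. If a model exists, $H$ is a minor of $G$.

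*Shallow vortex grids:* The cylindrical grid $\mathcal C_r$ is the Cartesian product of an $r$-vertex path and a $4r$-vertex cycle. Its vertex $(a,c)$ lies in *ring* $a\in\{1,\dots,r\}$ and *column* $c\in\mathbb Z_{4r}$. Columns $4j-3,\dots,4j$ form *block* $j$. The shallow vortex grid $\mathcal S_r$ is obtained by adding, in each block $j$, the two crossing edges
$$(1,4j-3)(1,4j-1)\quad\text{and}\quad(1,4j-2)(1,4j).$$

*Decompositions:* In a tree decomposition, the intersection of two adjacent bags is an *adhesion set*. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets made a clique. We call $G$ *$\alpha$-decomposable* if it has a tree decomposition whose adhesion sets have size at most $\alpha$, and each of whose torsos has Euler genus at most $\alpha$ after the deletion of at most $\alpha$ vertices. This property passes to subgraphs, and planar graphs are $0$-decomposable.

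**Proposition 1** ([14, Theorem 7]). *For every $r$ there is an $\alpha$ such that every graph with no $\mathcal S_r$ minor is $\alpha$-decomposable.*

### B. LTI Networks

Each node $i\in V$ carries a minimal real single-input single-output system $(A_i,b_i,c_i)$ of positive order. The dynamics are
$$\dot x_i=A_ix_i+b_i\Big(\sum_{j:\,ij\in E}w_{ij}(y_j-y_i)+u_i\Big),\qquad y_i=c_ix_i,\tag{1}$$
where $w_{ij}=w_{ji}>0$, and $u_i=0$ outside a set $S\subseteq V$ of *control nodes*. Let $L$ be the weighted Laplacian, so that $(L\nu)_i=\sum_jw_{ij}(\nu_i-\nu_j)$. The global system matrix $A$ is $\operatorname{diag}(A_i)-\operatorname{diag}(b_i)\,L\,\operatorname{diag}(c_i)$.

Put $h_i(\lambda)=1/\big(c_i(\lambda I-A_i)^{-1}b_i\big)$. Every network in this paper satisfies the following phase condition.

**Assumption 1.** Each $h_i$ has no pole in $\Delta$, and $\Im h_i(\lambda)>0$ whenever $\lambda\in\Delta$ and $\Im\lambda>0$.

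**Example 1.** For every $a\in\mathbb R$, the assumption holds for:

- first-order nodes, $h(\lambda)=\lambda-a$;
- damped second-order nodes, $h(\lambda)=p\lambda^2+q\lambda-a$ with $p,q>0$;
- nodes with any number of internal compartments, $h(\lambda)=\lambda-a-\sum_jp_j/(\lambda+q_j)$ with $p_j,q_j>0$.

These types may be mixed in one network.

For real $\lambda\ge0$ we have $h_i'(\lambda)=\lim_{\varepsilon\downarrow0}\Im h_i(\lambda+\mathrm i\varepsilon)/\varepsilon\ge0$. Since $1/h_i$ is strictly proper, it follows that
$$h_i(\lambda)\to+\infty\quad\text{as }\lambda\to+\infty.\tag{2}$$

**Proposition 2** (PBH test [19]). *The network (1) is not stabilizable if and only if $\xi^TA=\lambda\xi^T$ for some $\lambda\in\Delta$ and some $\xi\ne0$ with $\xi_i^Tb_i=0$ for all $i\in S$.*

### C. Modal Strong Structural Controllability

As in [1], a family of networks is *$\Delta$-SSC* from $S$ if every eigenvalue in $\Delta$ of every member is controllable. For our $\Delta$, this means that every member is stabilizable.

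Call subsystem $i$ *unstable* if $A_i$ has an eigenvalue in $\Delta$. We consider two families of networks on $G$:

- $\mathcal N_k(G)$ consists of those with at most $k$ unstable subsystems;
- $\mathcal M_k(G)$ consists of those whose matrix $A$ has at most $k$ eigenvalues in $\Delta$, counted with algebraic multiplicity.

Thus $\tau_k(G)$ is the least size of a set from which $\mathcal N_k(G)$ is $\Delta$-SSC. It is nondecreasing in $k$. We write $\tau_\infty$ when no bound $k$ is imposed.

### D. Problem Formulation

*Problem 1:* Characterize the sets from which $\mathcal N_k(G)$ or $\mathcal M_k(G)$ is $\Delta$-SSC.

*Problem 2:* Characterize the classes of graphs on which $\tau_k$ is bounded.

## III. Forts and Frames

### A. Forts

Let $\sigma:V\to\{-1,0,1\}$. Its *nodal domains* are the components of the subgraphs induced by $\sigma^{-1}(1)$ and by $\sigma^{-1}(-1)$. The nodal domains of a real vector are those of its sign vector. A vertex with $\sigma(i)=0$ is *balanced* if it has neighbors of both signs or has no nonzero neighbor.

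**Definition 1.** A *fort* is a nonzero $\sigma$ whose zero vertices are all balanced. It is a *$k$-fort* if it has at most $k$ nodal domains.

When we say that a fort meets, avoids, or lies in a set, we refer to its support. A set *hits* a family of forts if it meets every member. The maximum number of pairwise disjoint $k$-forts is denoted by $\pi_k(G)$.

**Example 2.** In the star $K_{1,n}$, giving opposite signs to two leaves yields a $2$-fort. Hence $\pi_2(K_{1,n})\ge\lfloor n/2\rfloor$.

### B. Frames

**Definition 2.** A *$k$-frame on $X\subseteq V$* is a collection of pairwise disjoint nonempty connected sets of two kinds:

- between $1$ and $k$ *cores*, each labeled positive or negative;
- for each $x\in X$, a *leg* that contains $x$ and is adjacent to a positive core and to a negative core.

**Example 3.** For nonempty $X$, a $2$-frame on $X$ is a model of $K_{2,|X|}$ in which the branch sets of the second vertex class are rooted at $X$.

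A fort constrains every zero vertex, whereas a frame imposes nothing on the vertices it does not use. Lemma 3 shows that a frame nevertheless produces a fort. This is what makes graph minor theory applicable.

## IV. Main Results

### A. Modal Strong Structural Controllability

**Lemma 1.** *Let $\nu\in\mathbb R^V$. Every nodal domain of $\nu$ contains a vertex $i$ with $\nu_i(L\nu)_i\ge0$. Every vertex with $\nu_i=(L\nu)_i=0$ is balanced.*

**Proof.** For the first claim, maximize $|\nu_i|$ over the domain. The second follows from $\sum_jw_{ij}\nu_j=0$. ∎

**Lemma 2.** *Let $\sigma$ be a fort, and let $T$ consist of one vertex from each nodal domain. There are positive weights, numbers $\delta_i>0$, and a vector $\nu$ with sign $\sigma$ such that $M=L+\operatorname{diag}(\delta_i)$ satisfies $(M\nu)_i=0$ for all $i\notin T$.*

**Proof.** In each domain, take a spanning tree rooted at its vertex of $T$. On the support, put $\nu_i=\sigma(i)2^{-\ell(i)}$, where $\ell(i)$ is the depth of $i$.

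At each zero vertex, balance allows us to choose positive weights on the edges to the support so that $(L\nu)_i=0$. These choices concern disjoint sets of edges. Give weight $1$ to all other edges outside the trees.

Now process the nonroot vertices of the support by decreasing depth. At vertex $i$, only the edge to its parent is still unweighted. A sufficiently large weight on it gives $\nu_i(L\nu)_i<0$. Put $\delta_i=-(L\nu)_i/\nu_i$ at these vertices and $\delta_i=1$ elsewhere. ∎

**Lemma 3.** *A graph with a $k$-frame on $X$ has a $k$-fort avoiding $X$.*

**Proof.** In the leg of $x$, choose a vertex $a$ adjacent to a positive core and a vertex $b$ adjacent to a negative core. Let $t_x$ be the median of $x,a,b$ in a spanning tree of the leg. Move the tree paths from $t_x$ to $a$ and to $b$, without $t_x$, into the respective cores. We may therefore assume that each leg is a path from $x$ to a vertex $t_x$ adjacent to cores of both signs.

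Give weight $1$ to the edges of these paths and weight $\varepsilon>0$ to all other edges. Put $M=L+\varepsilon I$. Let $T$ consist of the vertices of the cores and all the $t_x$. Any values on $T$ have a unique extension $\nu$ minimizing the energy $\nu^TM\nu$. This extension is linear in the data, and $(M\nu)_i=0$ outside $T$.

Prescribe $\pm1$ on the cores according to their labels, and prescribe $z_x$ at $t_x$. Then
$$\nu|_X=\Phi_\varepsilon z+\phi_\varepsilon$$
for a square matrix $\Phi_\varepsilon$ and a vector $\phi_\varepsilon$.

To estimate $\Phi_\varepsilon$, replace the values on the cores by zero. The extension equal to $z_x$ on the leg of $x$ and to zero elsewhere has energy $O(\varepsilon)\|z\|^2$. The minimizer therefore varies by $O(\sqrt\varepsilon)\|z\|$ along each leg. Hence $\Phi_\varepsilon\to I$ as $\varepsilon\to0$.

Return to the core values $\pm1$. Fix a small $\varepsilon$ and choose $z$ so that $\nu|_X=0$. Zero vertices outside $T$ are balanced by Lemma 1. A zero $t_x$ is balanced because it is adjacent to cores of both signs.

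By Lemma 1, every nodal domain contains a vertex with $\nu_i(M\nu)_i>0$, so it meets $T$. Since a nonzero $t_x$ is adjacent to a core of its own sign, every domain contains a core. There are thus at most $k$ domains. ∎

**Lemma 4.** *Let a $k$-fort with support $F$ avoid a set $R$. There are disjoint paths in $G-F$ from $R$ to $N(F)$, each meeting $R$ only in its first vertex, and a separation $(P,Q)$ such that*
$$R\subseteq P,\qquad F\subseteq Q\setminus P,$$
*and $P\cap Q$ consists of one vertex from each path. With the nodal domains as cores, the paths form a $k$-frame on their first vertices, and their final segments form a $k$-frame on $P\cap Q$ in $G[Q]$.*

**Proof.** Apply Menger's theorem to $R$ and $N(F)$ in $G-F$, and add $F$ to the part containing $N(F)$. Every vertex of $N(F)$ is adjacent to domains of both signs. ∎

The next theorem solves Problem 1.

**Theorem 1.** *For $S\subseteq V$, the following are equivalent.*

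*(a) $\mathcal N_k(G)$ is $\Delta$-SSC from $S$.*

*(b) $\mathcal M_k(G)$ is $\Delta$-SSC from $S$.*

*(c) $S$ meets every $k$-fort.*

*(d) There is no separation $(P,Q)$ of order at most $|S|$ such that $S\subseteq P$ and $G[Q]$ has a $k$-frame on $P\cap Q$.*

*The equivalence also holds if both families are restricted to first-order nodes.*

**Proof.** A fort of $G[Q]$ avoiding $P\cap Q$ extends by zero to a fort of $G$. Lemmas 3 and 4 therefore show that (c) and (d) are equivalent.

Suppose that a $k$-fort avoids $S$, and apply Lemma 2. Take first-order nodes with $a_i=-\delta_i$ outside $T$ and $a_i=(L\nu)_i/\nu_i$ on $T$. Then $A=\operatorname{diag}(a_i)-L$ is symmetric and $A\nu=0$, so the network is not stabilizable. All subsystems outside $T$ are stable, and $A$ is negative definite on the vectors vanishing on $T$. As $|T|\le k$, the network belongs to both families. Thus (a) and (b) fail.

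Conversely, let a network fail to be stabilizable, and take $\lambda,\xi$ from Proposition 2. Put $\nu_i=\xi_i^Tb_i$. Then $\nu|_S=0$ and
$$\xi_i^T(\lambda I-A_i)=-(L\nu)_i\,c_i.\tag{3}$$
If $\nu=0$, controllability of each $(A_i,b_i)$ gives $\xi=0$. Hence $\nu\ne0$.

Put $n_i(\lambda)=c_i\operatorname{adj}(\lambda I-A_i)b_i$. By minimality and Assumption 1, $n_i$ has no zero in $\Delta$. Multiplying (3) by $\operatorname{adj}(\lambda I-A_i)b_i$ gives
$$M(\lambda)\nu=0,\qquad M(\lambda):=L+\operatorname{diag}(h_i(\lambda)).\tag{4}$$
The imaginary part of $\nu^*M(\lambda)\nu=0$ shows that $\lambda$ is real, so we may take $\nu$ real. By Lemma 1, its sign vector is a fort avoiding $S$. Let it have $m$ nodal domains.

By Lemma 1 and (4), each domain contains a node with $h_i(\lambda)\le0$. By (2), this $h_i$ has a zero in $[\lambda,\infty)$. The network therefore has at least $m$ unstable subsystems.

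Next, let $z_i=\kappa_i\nu_i$, where $\kappa$ is constant on each domain. From (4),
$$z^TM(\lambda)z=\sum_{ij\in E}w_{ij}\nu_i\nu_j(\kappa_i-\kappa_j)^2\le0.$$
Thus the $m$ smallest eigenvalues of $M(\lambda)$ are nonpositive. By continuity and (2), each of these ordered eigenvalues of $M(\mu)$ vanishes at some $\mu\ge\lambda$. Where $j$ of them vanish together, $\det M$ has a zero of order at least $j$. Since
$$\det(\mu I-A)=\det M(\mu)\prod_i n_i(\mu),$$
the matrix $A$ has at least $m$ eigenvalues in $\Delta$. Membership in either family therefore gives $m\le k$, and (c) fails. ∎

The proof shows that the $k$-forts are exactly the sign vectors of the possible unstable modes. In particular, $\tau_k(G)\ge\pi_k(G)$.

### B. Lower Bounds on the Number of Control Nodes

Fix $s\ge1$, $r\ge3s(s+1)$, and a model of $H\in\{\mathcal C_r,\mathcal S_r\}$ in $G$. We identify rings and columns with the unions of their branch sets.

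If $|Z|<r$, some ring and some column avoid $Z$. All such rings and columns lie in one component of $G-Z$, which we denote by $\beta(Z)$. A separation $(P,Q)$ of order less than $r$ is *small* if $\beta(P\cap Q)\subseteq Q$.

If $(P,Q)$ and $(P',Q')$ are small and have order at most $s$, then
$$(P\cup P',\,Q\cap Q')\quad\text{and}\quad(P\cap P',\,Q\cup Q')\tag{5}$$
are small, because some ring avoids both original separators. The sum of their orders equals the sum of the original orders.

Call a set $X$ of at most $s$ vertices *free* if no small separation of order less than $|X|$ has $X\subseteq P$. Equivalently, $X$ meets $\beta(Z)$ whenever $|Z|<|X|$.

**Lemma 5.** *Let $X$ be free, with $1\le t=|X|\le s$. There is a frame on $X$ whose cores lie in $\beta(X)$. It has two cores if $H=\mathcal S_r$, and at most $\lceil t/2\rceil+1$ cores if $H=\mathcal C_r$.*

**Proof.** Take a counterexample with $|V|+|E|$ minimum. Freeness puts $X$ in the component containing the model, so $G$ is connected. Enlarge the branch sets until they cover $V$. This does not change $\beta$.

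*Step 1: Reduction to the grid.* Call a small separation *tight* if it has order $t$ and $X\subseteq P$. The separation $(X,V)$ is tight. By freeness, the operations (5) preserve tightness. Hence there is a tight $(P^*,Q^*)$ with $P\subseteq P^*$ for every tight $(P,Q)$.

We claim that every edge $e$ other than a representing edge has both ends in $P^*$. This is clear if both ends are in $X$. Otherwise, contract $e$ if it lies within a branch set, and delete it if it does not. The model survives, and a frame as in the lemma in the smaller graph would lift to one in $G$. By minimality, the smaller graph has a small separation $(P,Q)$ of order less than $t$ with $X\subseteq P$.

If $e$ was contracted, freeness in $G$ forces the contracted vertex into the separator. Undoing the contraction gives a tight separation whose separator contains both ends of $e$. If $e=uv$ was deleted, freeness forces, say, $u\in P\setminus Q$ and $v\in Q\setminus P$. Then $(P\cup\{v\},Q)$ is tight in $G$. This proves the claim.

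There are $s+1$ disjoint strips of $3s$ consecutive blocks. One avoids $P^*\cap Q^*$ and hence lies in $Q^*\setminus P^*$. It avoids $X$ and lies in $\beta(X)$. By the claim, its branch sets are single vertices, and every edge of $G$ incident with them is a representing edge.

Number the columns of this strip from $1-4s$ to $8s$, and put
$$J_j=\{(a,c)\mid a\le3+j,\ \ 1-4j\le c\le4s+4j\},\qquad0\le j\le s.$$
The $s$ sets $O_j=J_j\setminus J_{j-1}$ are disjoint and connected. Every path from $X$ to $J_0$ meets each $O_j$ before it reaches $J_0$.

*Step 2: A frame inside $J_0$.* Write $c=4j-4$ for block $j$. If $H=\mathcal S_r$, take in each of the blocks $1,\dots,t$ the two paths
$$(1,c+1),\ (1,c+3),\ (2,c+3),\ (2,c+4),$$
$$(2,c+1),\ (2,c+2),\ (1,c+2),\ (1,c+4).$$
Ring edges between consecutive blocks join these into two disjoint paths, which we take as cores of opposite signs. Each set $\{(3,c+2),(3,c+3)\}$ is adjacent to both cores and serves as the leg of $(3,c+2)$.

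If $H=\mathcal C_r$, take the part of ring $2$ in $J_0$ as a positive core. In the first $\lceil t/2\rceil$ blocks, take each $\{(3,c+3)\}$ as a negative core, and take $t$ of the singletons $\{(3,c+2)\}$, $\{(3,c+4)\}$ as legs.

In both cases, we have a frame inside $J_0$ on a set $Y$ of $t$ vertices of ring $3$.

*Step 3: Linking $X$ to $Y$.* Let $|Z|<t$. The column of some $y\in Y$ avoids $Z$, and so does some $O_j$. By freeness, $G-Z$ has a path from $X$ to $y$. Follow it until it meets $O_j$, continue in $O_j$ to the column of $y$, and follow that column to $y$. This walk avoids $Z$ and $J_0\setminus Y$.

Menger's theorem now gives $t$ disjoint paths from $X$ to $Y$ in $G-(J_0\setminus Y)$. Adding them to the legs produces the required frame, a contradiction. ∎

**Theorem 2.** *Let $s\ge1$ and $r\ge3s(s+1)$.*

*(a) If $G$ has an $\mathcal S_r$ minor, then $\tau_2(G)>s$.*

*(b) If $G$ has a $\mathcal C_r$ minor and $s\le2k-2$, then $\tau_k(G)>s$.*

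*In particular, $\tau_k(G)\ge2k-1$ whenever the treewidth of $G$ is sufficiently large in terms of $k$.*

**Proof.** Let $|S|\le s$. Choose a small separation $(P,Q)$ with $S\subseteq P$ and minimum order. Its order is at most $|S|$, since $(S,V)$ is a candidate. Put $X=P\cap Q$. If $X=\emptyset$, a constant sign on a component inside $Q$ is a $1$-fort avoiding $S$.

Otherwise, $X$ is free. Indeed, suppose that a small $(P',Q')$ of lower order has $X\subseteq P'$. Then $(P\cup P',Q\cap Q')$ is small and its separator is contained in $P'\cap Q'$, contradicting minimality.

Apply Lemma 5. The cores lie in $Q\setminus P$. Each leg contains exactly one vertex of $X$, so its intersection with $Q$ is connected and is adjacent to the same cores. We obtain a frame on $X$ in $G[Q]$, and Theorem 1 gives (a) and (b).

The last claim is trivial for $k=1$. For $k\ge2$, it follows from (b) and the fact that each fixed planar graph is a minor of every graph of sufficiently large treewidth [18]. ∎

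A weaker bound holds with no assumption on the graph.

**Proposition 3.** *If some fort avoids $S$, then some $(|S|+1)$-fort avoids $S$. Consequently, $\tau_k(G)\ge\min\{k,\tau_\infty(G)\}$.*

**Proof.** Choose a fort avoiding $S$ with the least number $m$ of domains, and suppose $m\ge|S|+2$. Take $T,M,\nu$ from Lemma 2. The vectors $\nu'$ with $\nu'|_S=0$ and $M\nu'$ supported in $T$ form a space of dimension at least $m-|S|\ge2$. Choose such a $\nu'$ independent of $\nu$, and put $\nu^\eta=\nu+\eta\nu'\ne0$.

For $i\in T$, consider $\varphi_i(\eta)=\nu_i^\eta(M\nu^\eta)_i$, a product of two affine functions. By Lemma 1, every domain of $\nu^\eta$ contains some $i\in T$ with $\varphi_i(\eta)>0$. In particular, all $\varphi_i(0)$ are positive. Since $\nu'^TM\nu'>0$, some $\varphi_i$ is nonconstant and has a real root. After changing the sign of $\nu'$ if necessary, let $\eta_0$ be the least positive root of any $\varphi_i$.

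If, for every $i$, both factors or neither factor vanish at $\eta_0$, take $\eta=\eta_0$. Otherwise, take $\eta$ slightly above $\eta_0$, so that no factor vanishes and some $\varphi_i$ is negative. In either case, Lemma 1 shows that the sign of $\nu^\eta$ is a fort avoiding $S$ with fewer than $m$ domains, a contradiction.

Finally, if a set of fewer than $k$ vertices meets every $k$-fort, it therefore meets every fort. ∎

### C. Planar Lattices

Call $R\subseteq V$ *$g$-cofacial* if deleting the edges inside $R$ and adding a new vertex adjacent to all of $R$ gives a graph of Euler genus at most $g$. A set on one face of a plane graph is $0$-cofacial.

**Lemma 6.** *Let $R$ be $g$-cofacial. If a $k$-frame on $X\subseteq R$ uses no vertex of $R\setminus X$, then $|X|\le2k-2+2g$.*

**Proof.** Assume $X\ne\emptyset$. The frame needs no edge inside $R$. In the modified graph, contract its legs and cores. Each leg is adjacent to the new vertex and to two distinct cores. We obtain a simple bipartite minor with $3|X|$ edges and at most $|X|+k+1$ vertices. Euler's formula gives $3|X|\le2(|X|+k-1+g)$. ∎

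**Theorem 3.** *On a rectangular piece of the square lattice, $\mathcal N_k$ and $\mathcal M_k$ are $\Delta$-SSC from any $2k-1$ nodes of one side. Moreover,*
$$\min\{k,n\}\le\tau_k(\Lambda_n)\le\min\{2k-1,n\},$$
*and $\tau_k(\Lambda_n)=2k-1$ for $n\ge36k^2$.*

**Proof.** Let $S$ consist of $2k-1$ nodes of the top row, and suppose that a $k$-fort avoids $S$. By Lemmas 4 and 6, it lies in $Q\setminus P$ for a separation of order at most $2k-2$ with $S\subseteq P$.

Some column starting in $S$ avoids the separator, so it lies in $P\setminus Q$. The fort vanishes on this column and on the neighboring columns. By balance, two consecutive zero columns force the next one to vanish. The fort is therefore zero, a contradiction.

A zero top row similarly forces every row to vanish, so $\tau_\infty(\Lambda_n)\le n$. The adjacency matrix of $\Lambda_n$ is the system matrix of a first-order network. Its eigenvalues are $2\cos\frac{a\pi}{n+1}+2\cos\frac{b\pi}{n+1}$ for $1\le a,b\le n$, so its nullity is $n$. Hence $\tau_\infty(\Lambda_n)=n$, and Proposition 3 completes the displayed bounds.

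Finally, the $r$ outermost square cycles of $\Lambda_{3r}$, with $r$ transversal paths on each side, give a $\mathcal C_r$ minor. For $k\ge2$, apply Theorem 2(b) with $s=2k-2$ and $r=3s(s+1)\le12k^2$. ∎

### D. Networks That Need Boundedly Many Control Nodes

Let $G$ be $\alpha$-decomposable, and put
$$\theta=(k+3)\alpha+2k-1.$$
Call a family $\mathcal F$ of $k$-forts *concentrated* if, for every $Y\subseteq V$ with $|Y|\le\theta$, there is a component $\gamma(Y)$ of $G-Y$ such that:

- some member of $\mathcal F$ lies in $\gamma(Y)$;
- every member that avoids $Y$ meets $\gamma(Y)$.

**Lemma 7.** *An $\alpha$-decomposable graph has no concentrated family of $k$-forts.*

**Proof.** Suppose that $\mathcal F$ is concentrated. If $Y\subseteq Y'$ and $|Y'|\le\theta$, a member lying in $\gamma(Y')$ meets $\gamma(Y)$. Hence $\gamma(Y')\subseteq\gamma(Y)$. Call a set *shielded* if it avoids $\gamma(Y)$ for some $Y$ with $|Y|<\theta$.

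*Step 1: An unshielded bag.* For each edge $e$ of the decomposition tree, let $Y_e$ be its adhesion set, and direct $e$ toward the part containing $\gamma(Y_e)$. Let $W$ be the bag of a tree node with no outgoing edge.

Suppose that some $\gamma(Y)$ avoids $W$. It then lies beyond one tree edge $e$ at this node. A member lying in $\gamma(Y)$ avoids both $Y_e$ and $\gamma(Y_e)$, which is impossible. Thus $W$ is not shielded.

Choose $Z\subseteq W$ with $|Z|\le\alpha$ such that the torso minus $Z$, denoted by $\Gamma$, embeds in a connected surface of Euler genus at most $\alpha$. The set $Z$ is shielded, as we may take $Y=Z$.

*Step 2: An unshielded set avoided by a member.* We order the vertices of $\Gamma$ as $v_1,v_2,\dots$ so that every initial segment $U$ is $\alpha$-cofacial.

Inductively, suppose that $U$ lies on the boundary of a face $f$ after the edges inside $U$ have been deleted. If $U\ne V(\Gamma)$, this boundary contains a vertex outside $U$. Otherwise it would contain no edge and so would be a finite set. Since a finite set does not disconnect the surface, $f$ would be the whole complement of $U$, contradicting $U\ne V(\Gamma)$. Take such a boundary vertex next. Deleting further edges only enlarges the face, so the induction continues.

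Let $j\ge1$ be least such that $R=Z\cup\{v_1,\dots,v_j\}$ is not shielded. Choose $Y$ with $|Y|<\theta$ such that $\gamma(Y)$ avoids $R\setminus\{v_j\}$. Then $\gamma(Y\cup\{v_j\})$ avoids $R$, so some $\sigma\in\mathcal F$ avoids $R$.

*Step 3: Counting paths.* Apply Lemma 4 to $\sigma$ and $R$. We claim that it gives fewer than $\theta$ paths. First discard those starting in $Z$, of which there are at most $\alpha$.

For each component $K$ of $G-W$, the set $N(K)$ lies in an adhesion set. If a nodal domain lies in $K$, then every path ending next to that domain meets $N(K)$, because it starts in $W$. Discard all paths ending next to a domain that avoids $W$. This removes at most $k\alpha$ further paths.

If a connected set of $G$ meets $W$, its intersection with $W$ is connected in the torso, since each $N(K)$ is a clique there. Apply this to the remaining paths, to the domains meeting $W$, and to the union of such a path with an adjacent such domain. All these sets avoid $Z$. If any paths remain, the intersections with $W$ form a $k$-frame in $\Gamma$ to which Lemma 6 applies, with cofacial set $\{v_1,\dots,v_j\}$.

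The original number of paths is therefore at most
$$\alpha+k\alpha+(2k-2+2\alpha)=\theta-1.$$

The separation $(P,Q)$ of Lemma 4 thus has order less than $\theta$. As $\sigma$ lies in $Q\setminus P$ and meets $\gamma(P\cap Q)$, that component lies in $Q\setminus P$. Hence $R\subseteq P$ is shielded, a contradiction. ∎

A fort can have parts on both sides of a separator, neither of which is a fort by itself. To handle this, we keep track of the signs seen from the separator.

For $X\subseteq V$, the *$X$-type* of a fort of $G-X$ records its number of domains and, for each $x\in X$, the set of nonzero signs among the neighbors of $x$. A family is *$(k,X)$-definable* if it consists of all $k$-forts of $G-X$ that lie in a prescribed set $U$ and whose $X$-types belong to a prescribed list.

**Lemma 8.** *For every $\alpha$ there is a function $f_\alpha$ with the following property. In an $\alpha$-decomposable graph, every $(k,X)$-definable family with $|X|\le q$ and without $p+1$ pairwise disjoint members is hit by at most $f_\alpha(k,q,p)$ vertices.*

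**Proof.** We use induction on $k$, and for fixed $k$ on $p$. If $k=0$ or $p=0$, the family is empty, and we take $f_\alpha=0$. Otherwise, put
$$C=\theta+k^2\,16^{q+\theta}f_\alpha(k-1,q+\theta,p),\qquad f_\alpha(k,q,p)=2C+2f_\alpha(k,q,p-1).$$
Let $\mathcal F$ be the family, with prescribed set $U$.

*Step 1: Members meeting both sides.* Let $(P,Q)$ be a separation of $G-X$ of order at most $\theta$. We claim that $C$ vertices hit all members that do not lie in one of its sides.

Put $Y=P\cap Q$ and $X'=X\cup Y$. A member that avoids $Y$ and meets both sides is a sum $\sigma_1+\sigma_2$ of two $(k-1)$-forts of $G-X'$, one in each side. At most $k^2\,16^{q+\theta}$ pairs of $X'$-types arise in this way.

Fix one such pair. Let $\mathcal F_1$ consist of all forts of $G-X'$ of the first type lying in $U\cap(P\setminus Q)$. Define $\mathcal F_2$ similarly for the second type and the other side.

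The sum of any member of $\mathcal F_1$ and any member of $\mathcal F_2$ belongs to $\mathcal F$. Indeed, balance within each side is inherited, while the two types determine balance on $Y$ and the $X$-type of the sum. Consequently, one of $\mathcal F_1,\mathcal F_2$ has no $p+1$ disjoint members. By induction, it is hit by $f_\alpha(k-1,q+\theta,p)$ vertices. Taking these sets for all pairs, together with $Y$, proves the claim.

*Step 2: A member in each side.* Suppose that some separation of $G-X$ of order at most $\theta$ has a member lying in each side. The members lying in either side form a definable family without $p$ disjoint members. By Step 1 and induction, $C+2f_\alpha(k,q,p-1)$ vertices hit $\mathcal F$.

*Step 3: The remaining case.* Suppose that no such separation exists and that no set of at most $2C$ vertices hits $\mathcal F$. Let $Y\subseteq V\setminus X$ with $|Y|\le\theta$. Some member avoids $Y$, so there is a minimal union $K$ of components of $G-X-Y$ in which a member lies. Every member avoiding $Y$ meets $K$, since otherwise Step 2 would apply.

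Suppose that $K$ properly contains a component $K_1$. Apply Step 1 to the two separations with separator $Y$ that have $K$ and $K_1$, respectively, as a side. The first gives $C$ vertices hitting all members not lying in $K$. By minimality, a member lying in $K$ meets both $K_1$ and $K\setminus K_1$, so the second gives $C$ vertices hitting all the others. This contradicts our supposition.

Thus $K$ is a single component. Setting $\gamma(Y)=K$ shows that $\mathcal F$ is concentrated in $G-X$, contrary to Lemma 7. ∎

We can now solve Problem 2.

**Theorem 4.** *Let $k\ge2$, and let $\mathcal G$ be any class of graphs. Then $\tau_k$ is bounded on $\mathcal G$ if and only if both of the following hold.*

*(i) The number $\pi_k$ of pairwise disjoint $k$-forts is bounded on $\mathcal G$.*

*(ii) For some $r$, no graph in $\mathcal G$ has the shallow vortex grid $\mathcal S_r$ as a minor.*

**Proof.** Suppose that $\tau_k\le s$ on $\mathcal G$, with $s\ge1$. Then $\pi_k\le s$. Since $\tau_2\le\tau_k$, Theorem 2(a) gives (ii) with $r=3s(s+1)$.

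Conversely, assume (ii), and let $\pi_k\le p$ on $\mathcal G$. By Proposition 1, all graphs in $\mathcal G$ are $\alpha$-decomposable for one $\alpha$. The family of all $k$-forts is $(k,\emptyset)$-definable. Lemma 8 and Theorem 1 give $\tau_k\le f_\alpha(k,0,p)$. ∎

**Example 4.** Neither condition implies the other. Stars satisfy (ii) but not (i).

For the converse, take a random $5$-regular graph on $n$ vertices. For some fixed $\varepsilon>0$, with probability tending to one, every nonempty set $F$ of at most $\varepsilon n$ vertices has $|N(F)|>5|F|/2$ [20]. The support of a fort has $|N(F)|\le5|F|/2$, since each vertex of $N(F)$ has two neighbors in $F$. Hence $\pi_k\le1/\varepsilon$ for all $k$. With probability tending to one, these graphs also have complete minors of order $\Omega(\sqrt n)$ [21], so (ii) fails.

**Example 5.** Join two copies of $\Lambda_n$ by edges between corresponding nodes. Row $i$ of the first copy and column $i$ of the second form the $i$th branch set of a $K_n$ minor. Thus $\tau_2$ is unbounded on two-layer lattices, although $\tau_2(\Lambda_n)\le3$.

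The function $f_\alpha$ grows very quickly. For bounded degree, the bound can be made linear.

**Theorem 5.** *Let $G$ be a nonempty $\alpha$-decomposable graph of maximum degree at most $d$. Then*
$$\pi_k(G)\le\tau_k(G)\le(d+1)\big((k+3)\alpha+2k-1\big)\big(2\pi_k(G)-1\big).$$
*In particular, $\tau_k(G)\le4(d+1)k\,\pi_k(G)$ if $G$ is planar.*

**Proof.** Let $\mathcal F$ consist of the $k$-forts lying in a set $U$, and let its maximum number of disjoint members be $p\ge1$. We show by induction on $p$ that $(d+1)\theta(2p-1)$ vertices hit $\mathcal F$.

If a member avoids $N[Y]$, its restriction to any union of components of $G-Y$ is either zero or again a member.

Suppose that a separation with separator $Y$, $|Y|\le\theta$, has a member lying in each side. The corresponding packing numbers satisfy $p_1,p_2\ge1$ and $p_1+p_2\le p$. The set $N[Y]$, together with hitting sets for the two sides, hits $\mathcal F$. Its size is at most
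$$(d+1)\theta\big(1+(2p_1-1)+(2p_2-1)\big)\le(d+1)\theta(2p-1).$$

Suppose that there is no such separation. If no $N[Y]$ with $|Y|\le\theta$ hits $\mathcal F$, then for each such $Y$ some member lies in a single component of $G-Y$. Every member avoiding $Y$ meets that component. Thus $\mathcal F$ is concentrated, contrary to Lemma 7. Hence some $N[Y]$, of size at most $(d+1)\theta$, hits $\mathcal F$. ∎

**Example 6.** The product $k\pi_k$ cannot be improved. By Theorem 3, a $k$-fort of $\Lambda_n$ has at most $2k-2$ zeros in the top row. For $n\ge36k^2$, any two $k$-forts therefore intersect. The disjoint union of $p$ such lattices has $\pi_k=p$ and $\tau_k=(2k-1)p$.

### E. Comparison to Existing Results

When the locations of the unstable subsystems are unknown, no node can be marked as stable. For first-order nodes, the condition of [1] then reduces to ordinary zero forcing, which requires $n$ control nodes on $\Lambda_n$. That condition also covers nonsymmetric weights of either sign, which we exclude. Positivity and symmetry alone do not explain the improvement, however, since $\tau_\infty(\Lambda_n)=n$. The drop to $2k-1$ requires the bound on the number of instabilities.

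Complete minors give the standard lower bound for the Colin de Verdière parameter [11], but they cannot replace the obstruction in Theorem 4. The graphs $\mathcal S_r$ have no $K_8$ minor (see [14]), yet Theorem 2 shows that containing $\mathcal S_r$ as a minor forces $\tau_2=\Omega(\sqrt r)$.

## V. Conclusions

For undirected diffusive networks satisfying Assumption 1, we characterized the sets of control nodes that guarantee stabilizability against $k$ unstable subsystems at unknown locations. For $k\ge2$, the required number of nodes stays bounded exactly when there are neither many disjoint $k$-forts nor large shallow vortex grid minors. Large square lattices need exactly $2k-1$ nodes, the least possible number at large treewidth. These results concern the placement of the inputs. They do not bound the control energy or provide one feedback law for the whole family.
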